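# The Cost of Compressive Sensing with Wigner $D$-functions on Arbitrary Subsets of the Rotation Group

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a $k$-sparse series in the $N$ band-limited Wigner $D$-functions from noisy measurements on a region $R\subset\mathrm{SO}(3)$. As in the guarantee of Valdez, Yuffa, and Wakin for latitudinal belts, the squared error on $R$ may include a fraction $\lambda$ of the energy outside $R$. We show that $O(N^{1/6}k\lambda^{-1}\ln^3(N/\lambda))$ measurements suffice on every region of positive measure. We then construct one region on which this count is optimal up to a factor $N^{o(1)}$, whenever $k=N^\kappa$ and $\lambda=N^{-\tau}$ with fixed $\kappa,\tau>0$ and $\kappa+\tau\le1/2$. For $\lambda\le1/N$, the same region requires $N^{1-o(1)}$ measurements for every fixed $\kappa>0$, so sparsity gives no power saving. The lower bounds assume bounded adversarial noise. They allow adaptive sampling, arbitrary decoders, and polynomial noise amplification. The region is arithmetic and is not a belt, but it can differ from any given belt by a set of arbitrarily small measure.

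## I. Introduction

A spherical near-field scan of an antenna samples a band-limited series of Wigner $D$-functions on the rotation group [2]. Often only $k$ of its $N$ coefficients are significant, and compressive sensing (CS) can shorten the scan. If all of $\mathrm{SO}(3)$ is accessible, $N^{1/6}k$ random measurements suffice up to logarithms [3]. A similar result holds for spherical harmonics [4].

Real scanners reach only a region $R$. Valdez, Yuffa, and Wakin [1] treat this case with the Slepian functions of $R$, discarding those whose concentration is below a cutoff $\lambda_c$. On a latitudinal belt, their guarantee uses on the order of $N^{1/2}s\lambda_c^{-1}\ln^4N$ measurements. Here $s$ is the Slepian sparsity, for which their worst-case estimate is $O(kN^{1/3})$. Their squared error on $R$ contains $\lambda_c/(1-\lambda_c)$ times the energy outside $R$. They identify the dependence on $\lambda_c$, and Slepian bounds on more general domains, as topics for further work.

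This suggests a question that does not depend on the recovery method. How many measurements on a general region are needed to ensure
$$
\|w-\widehat w\|_R\le A\epsilon+\sqrt\lambda\,\|w\|_{R^{\rm c}}\tag{1}
$$
for every $k$-sparse Wigner series $w$, when the noise is at most $\epsilon$?

Results in one variable suggest that $\lambda$ might be removable. On an interval, Fourier-sparse signals can be recovered with no term for the outside energy. The number of samples is polynomial in $k$ and logarithmic in the bandwidth [5], [7]. The underlying leverage score bounds also hold for Gaussian and Laplace densities [6]. The standard general lower bound is of order $k\ln(N/k)$, see [8], and does not depend on $R$. We know of no earlier example in which restricting a domain of sampling and reconstruction removes every power saving due to sparsity.

### A. Approach and Contributions

We prove three statements.

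1. On every region of positive measure, a convex program achieves (1) with $N^{1/6}k/\lambda$ measurements, up to logarithms (Theorem 4).
2. On one fixed region, none of the three factors can be improved by a power of $N$, when $k$ and $1/\lambda$ are fixed positive powers of $N$ and $k/\lambda\le\sqrt N$ (Theorem 5(i)).
3. On that region, $\lambda\le1/N$ forces $N^{1-o(1)}$ measurements, even if $k$ is an arbitrarily small fixed power of $N$ (Theorem 5(ii)). An analogous failure occurs for spherical harmonics (Theorem 6).

The upper bound is a short deduction from a concentration theorem of Brugiapaglia, Dirksen, Jung, and Rauhut [9]. The lower bounds are the main contribution. We build regions from many small cells, such that each cell carries a sparse series that is negligible on the rest of the region. A recovery method must then visit a fixed proportion of the cells.

The cells come from Behrend's encoding of lattice points on a sphere as strings of digits [10]. Dvir, Gopalan, and Yekhanin [11] used such spheres to build matching vector families, in which one frequency separates each point from all the others. Modulo a large prime, those families are limited to about the square root of the group size [11], [12]. We use several frequencies per point, at doubly exponentially spaced scales, and obtain almost the full size. To pass from exponentials to Wigner functions, we use the Gaussian shape of the lowest-degree functions and the classical Liouville–Green approximation [13].

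### B. Notation

The band-limit is $L\ge1$, and $N=(L+1)(2L+1)(2L+3)/3\asymp L^3$. Euler angles are $(\alpha,\beta,\gamma)$. The norm $\|\cdot\|_R$ is that of $L_2(R,\sin\beta\,d\alpha\,d\beta\,d\gamma)$, and we omit the subscript when $R=\mathrm{SO}(3)$. We write $|R|\le4\pi^3$ for the measure of $R$ under $d\alpha\,d\beta\,d\gamma$.

The series with coefficient vector $z$ is $w_z$. It is $k$-sparse if $z$ has at most $k$ nonzero entries. The $\ell_1$ distance from $z$ to the $k$-sparse vectors is $\sigma_k(z)_1$. The distance from $\theta$ to $2\pi\mathbb Z$ is $|\theta|_{\mathbb T}$, and $\mathrm i=\sqrt{-1}$. In the lower bounds, constants and $o(1)$ terms may depend on all parameters declared fixed.

## II. Background

### A. Wigner $D$-functions

The orthonormal Wigner functions are
$$
D_n^{\mu m}=(2\pi)^{-1}e^{-\mathrm i\mu\alpha}d_n^{\mu m}(\beta)e^{-\mathrm im\gamma},\qquad |\mu|,|m|\le n\le L.
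$$
They satisfy [3]
$$
\sqrt{\sin\beta}\,|D_n^{\mu m}|\le CN^{1/12}.\tag{2}
$$

We also use the following standard facts [14]. Fix $\mu,m$, write $d_n=d_n^{\mu m}$, and put $x=\cos\beta$. The real function $d_n$ equals $(1-x)^{|m-\mu|/2}(1+x)^{|m+\mu|/2}$ times a polynomial of degree $n-\max(|\mu|,|m|)$. The $d_n$ are orthonormal for $\sin\beta\,d\beta$, obey $|d_n|\le\sqrt{n+1/2}$, and solve
$$
\sin\beta\,(\sin\beta\,d_n')'+\Gamma d_n=0,\qquad
\Gamma=n(n+1)\sin^2\beta-\mu^2-m^2+2\mu m\cos\beta.\tag{3}
$$
Moreover,
$$
\cos\beta\,d_n,\quad (n+1)^{-1}\sin\beta\,d_n'\ \in\ \operatorname{span}\{d_{n-1},d_n,d_{n+1}\},\tag{4}
$$
with coefficients of modulus at most one, where undefined functions are omitted.

To see (4), note that $\cos\beta$, the operator $X=\sin\beta\,\partial_\beta$, and its adjoint $-X-2\cos\beta$ each raise the polynomial degree by at most one. The coefficient bound follows from $\int (d_n')^2\sin\beta\,d\beta\le n(n+1)$, which is a consequence of (3).

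### B. Recovery on a Restricted Domain

**Definition 1 (Measurement Number).** A scheme chooses points $g_1,\dots,g_M\in R$, possibly at random and using earlier answers. It receives $y_j=w(g_j)+\eta_j$ and returns some $\widehat w\in L_2(R)$.

Let $M_R(N,k,\lambda,A)$ be the least $M$ with the following property. For each $\epsilon>0$, some scheme with $M$ measurements achieves (1) with probability at least $2/3$, for each $k$-sparse $w$ and each noise with $|\eta_j|\le\epsilon$. The noise may depend on $w$ and on the points.

This number is nondecreasing in $N,k$ and nonincreasing in $\lambda,A$.

### C. Random Sampling of Bounded Systems

**Theorem 2 ([9, Thm. 1.1]).** There are absolute constants $\delta_0,c_0,c_1>0$ with the following property. Let $X_1,\dots,X_M$ be independent copies of a random vector $X\in\mathbb C^N$ with $\|X\|_\infty\le K$. Let $\mathcal Z\subset\{z:\|z\|_1\le\sqrt s\}$ and $0<\delta<\delta_0$. If
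$$
M\ge c_0K^2\delta^{-2}s\ln(eN)\ln^2(sK^2/\delta),
$$
then, with probability at least $1-2e^{-\delta^2M/(sK^2)}$,
$$
\sup_{z\in\mathcal Z}\Big|\frac1M\sum_j|\langle z,X_j\rangle|^2-\mathbb E|\langle z,X\rangle|^2\Big|
\le c_1\delta\Big(1+\sup_{z\in\mathcal Z}\mathbb E|\langle z,X\rangle|^2\Big).
$$

## III. Sparse Polynomials on Subsets of the Circle

All of our lower bounds start from the following construction.

**Proposition 3 (Sparse Indicators).** Let $H(T)=\exp(C\sqrt{\ln T}\,\ln\ln T)$, with $C$ a suitable absolute constant. For every sufficiently large real $T$ there is a set $E_T\subset[0,2\pi)$ with these properties.

1. It is a union of at least $T/H(T)$ disjoint closed intervals of length $2\pi/T$, called cells.
2. For each cell $I$ there is a trigonometric polynomial $f_I$, of degree at most $T$ and with at most $H(T)$ terms, such that $0\le f_I\le1$ everywhere and
$$
|f_I-\mathbf 1_I|\le e^{-\ln^2T}\quad\text{on }E_T.
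$$

*Proof:* See Section VI-B.

*Remark 1.* Put $k=\lfloor H(T)\rfloor$. Testing with $f_I$ on each cell shows that the total Fourier-sparse leverage of $E_T$ satisfies
$$
\int_{E_T}\ \sup_{f\ne0,\ k\text{-sparse}}\frac{|f(\theta)|^2}{\int_{E_T}|f|^2}\,d\theta
\ge\frac{T}{2H(T)}\ge\exp\!\Big(c\Big(\frac{\ln k}{\ln\ln k}\Big)^2\Big).
$$
The bounds given in [6] are $O(k\ln k)$ for an interval or a Laplace density and $O(k^{3/2})$ for a Gaussian density. Thus no polynomial bound holds uniformly over densities, even in one variable.

## IV. Compressive Sensing on an Arbitrary Domain

### A. A Guarantee for Every Region

Given points $g_j=(\alpha_j,\beta_j,\gamma_j)$, set
$$
\|v\|_M^2=\frac{|R|}{M}\sum_{j=1}^M\sin\beta_j\,|v_j|^2 .
$$
We apply this seminorm to a function through its samples.

**Theorem 4 (Recovery on Any Region).** Let $R$ be measurable with $|R|>0$, let $k\in\{1,\dots,N\}$, and let $0<\lambda\le1$. Draw
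$$
M\ge C\,N^{1/6}\,\frac{k}{\lambda}\,\ln^3(N/\lambda)
$$
independent points of $R$, uniformly in the Euler angles, where $C$ is an absolute constant. With probability at least $1-1/N$, the following holds for all $a\in\mathbb C^N$ and all data $y_j=w_a(g_j)+\eta_j$ with $|\eta_j|\le\epsilon$. Every solution $\widehat a$ of
$$
\min_z\ \|z\|_1+2\sqrt k\,\|w_z\|_{R^{\rm c}}\quad\text{subject to}\quad\|y-w_z\|_M\le12\epsilon\tag{5}
$$
satisfies
$$
\|w_a-w_{\widehat a}\|_R\le50\epsilon+\sqrt\lambda\Big(\frac{\sigma_k(a)_1}{\sqrt k}+\|w_a\|_{R^{\rm c}}\Big).
$$

*Proof:* See Section VII-A.

*Remark 2.* Program (5) uses the same Gram matrix as the Slepian construction in [1], but it does not change basis. The sparsity is therefore that of the Wigner coefficients, and $\epsilon$ contains only measurement noise.

### B. A Region on Which the Guarantee Is Sharp

**Theorem 5 (Lower Bounds).** Fix a nonempty open interval $W$ whose closure lies in $(0,\pi)$. There is a measurable set $R_*\subset\{\beta\in W\}$ such that every measurable $R$ with $R\cap\{\beta\in W\}=R_*$ has the following properties. For all fixed $\kappa,\tau,p>0$, as $N\to\infty$:

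(i) If $\kappa+\tau\le1/2$, then
$$
M_R(N,N^\kappa,N^{-\tau},N^p)=N^{1/6+\kappa+\tau+o(1)}.
$$

(ii) If $\tau\le1$, then
$$
M_R(N,N^\kappa,N^{-\tau},N^p)\ge N^{\tau-o(1)}.
$$
In particular, $N^{1-o(1)}$ measurements are necessary when $0\le\lambda\le1/N$.

*Proof:* See Section VII-E.

*Remark 3.* The region does not depend on $N,\kappa,\tau$, or $p$. It is arbitrary outside $\{\beta\in W\}$, and $W$ may be as short as we like. It can therefore agree with a given belt, or with the whole group, outside a set of arbitrarily small measure.

*Remark 4.* Weighted least squares stably recovers every band-limited function on $R$ from $O(N\ln N)$ measurements [15]. For $\lambda\le1/N$, part (ii) says that ignoring sparsity is optimal up to a factor $N^{o(1)}$.

The failure persists for more symmetric signals and regions. Series with only $\mu=0$ terms are spherical harmonic series in $(\beta,\gamma)$. Series with only $\mu=m=0$ terms are axisymmetric. These spaces have dimensions $(L+1)^2$ and $L+1$.

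**Theorem 6 (The Sphere and Unions of Belts).** There are a region $R_2$ independent of $\alpha$ and a countable union $R_1$ of latitudinal belts with the following properties. For fixed $\kappa,p>0$, achieving (1) with $A=N^p$, in the sense of Definition 1, requires:

(i) $L^{2-o(1)}$ measurements on $R_2$ for $N^\kappa$-sparse spherical harmonic series, if $\lambda\le L^{-2}$;

(ii) $L^{1-o(1)}$ measurements on $R_1$ for $N^\kappa$-sparse axisymmetric series, if $\lambda\le L^{-1}$.

*Proof:* See Section VII-E.

## V. Conclusion

For Wigner-sparse signals on general regions, the inverse dependence on the cutoff found in [1] is a real cost of stable recovery. In the range of Theorem 5(i), the worst-case number of measurements is $N^{1/6+o(1)}k/\lambda$. Removing the outside-energy term can remove every power saving due to sparsity.

The lower bounds are asymptotic and use regions with fine arithmetic structure. They do not show that $1/\lambda$ is needed on a single belt, and they do not concern signals assumed sparse in the Slepian basis. We have also not determined the exponent throughout the range $\kappa+\tau>1/2$, $\tau<1$. Finding geometric conditions on $R$ that exclude these examples is a natural next problem.

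# Supplementary Material

## VI. Derivations on the Circle

### A. Polynomial Cutoffs

We use a standard cutoff. For $0<\rho\le1$ and $0<\eta\le1/2$, there is an even trigonometric polynomial $\chi_{\rho,\eta}$ of degree $O(\rho^{-1}\ln(1/\eta))$, with values in $[0,1]$, such that
$$
\chi_{\rho,\eta}(\theta)\ge1-\eta\ \text{ if }|\theta|_{\mathbb T}\le\rho,\qquad
\chi_{\rho,\eta}(\theta)\le\eta\ \text{ if }|\theta|_{\mathbb T}\ge3\rho.\tag{6}
$$

To obtain it, convolve the indicator of $\{|\theta|_{\mathbb T}\le2\rho\}$ with the probability density on $\mathbb R$ proportional to $\big(\sin(\pi\theta/\rho)/(\pi\theta/\rho)\big)^{2s}$. This density has spectrum in $[-2\pi s/\rho,2\pi s/\rho]$. Its mass outside $[-\rho,\rho]$ is at most $\pi(\pi\sin1)^{-2s}$, so an integer $s=O(\ln(1/\eta))$ suffices.

### B. Proof of Proposition 3

Put
$$
r=\lfloor\sqrt{\ln T}\rfloor,\qquad B=\lfloor T^{1/(r+2)}\rfloor,\qquad h=\lfloor B/(8r)\rfloor,
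$$
so that $\ln B\sim\sqrt{\ln T}$. The squared Euclidean length takes at most $rh^2$ values on $\{0,\dots,h-1\}^r$. Some subset $\mathcal X$ of this grid therefore has constant length and size at least $h^{r-2}/r\ge T/H(T)$.

For $x\in\mathcal X$ define
$$
\theta_x=2\pi\sum_{j=1}^r x_jB^{-j},\qquad I_x=[\theta_x,\theta_x+2\pi/T].
$$
These intervals are disjoint and lie in $[0,2\pi)$. Let $E_T$ be their union.

*1) Integer frequencies approximate linear functionals.* For $\xi\in\mathbb R^r$, let
$$
\omega(\xi)=\sum_{j=1}^r\lfloor B\{\xi_j\}\rfloor B^{j-1}\in[0,B^r),
$$
where braces denote fractional parts. The numbers $\{\omega(\xi)B^{-j}\}$ and $\{\xi_j\}$ have the same first digit in base $B$, so they differ by less than $1/B$. For $x,y\in\mathcal X$ it follows that
$$
\frac{\omega(\xi)(\theta_y-\theta_x)}{2\pi}\equiv\langle\xi,y-x\rangle+\delta\pmod 1,\qquad
|\delta|\le\frac{\sqrt r\,\|y-x\|_2}{B}.\tag{7}
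$$

*2) A few frequencies isolate each point.* Fix $x\in\mathcal X$. For integers $0\le t\le t_0=\lceil\log_2\log_2B\rceil$, set
$$
\xi^{(t)}=-16r\,2^{2^t}B^{-2}x,\qquad\omega_t=\omega(\xi^{(t)}).
$$
Let $y\in\mathcal X\setminus\{x\}$ and put $u=4\sqrt r\,\|y-x\|_2/B$. Then $4/B\le u\le1/2$. Since $x$ and $y$ have equal length, $-2\langle x,y-x\rangle=\|y-x\|_2^2$. Hence
$$
\langle\xi^{(t)},y-x\rangle=2^{2^t}u^2/2 .
$$

Choose the least $t\ge0$ with $2^{2^t}\ge1/u$. Then $t\le t_0$ and $2^{2^t}\le1/u^2$, so this inner product lies in $[u/2,1/2]$. The error in (7) is at most $u/4$. The right side of (7) thus lies in $[u/4,5/8]$, and
$$
|\omega_t(\theta_y-\theta_x)|_{\mathbb T}\ge2\pi/B.\tag{8}
$$

*3) The polynomials.* Take $\rho=\pi/(2B)$ and $\eta=e^{-\ln^2T}/(t_0+1)$, and define
$$
f_{I_x}(\theta)=\prod_{t=0}^{t_0}\chi_{\rho,\eta}\big(\omega_t(\theta-\theta_x)\big).
$$
Across a cell, each argument changes by at most $2\pi B^r/T\le\rho$. On $I_x$, every factor is therefore at least $1-\eta$. On any other cell, (6) and (8) make some factor at most $\eta$.

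The cutoff has degree $O(B\ln^2T)$. The product has at most $(CB\ln^2T)^{t_0+1}\le H(T)$ terms. Its degree is $O(t_0B^{r+1}\ln^2T)$, which is at most $B^{r+2}\le T$ for large $T$. ∎

## VII. Proofs for Main Results

### A. Proof of Theorem 4

Let $X$ have entries $\sqrt{|R|\sin\beta}\,\overline{D_n^{\mu m}(g)}$, where $g$ is a random sample point. Then $\mathbb E|\langle z,X\rangle|^2=\|w_z\|_R^2$, and (2) allows $K^2=CN^{1/6}$.

Apply Theorem 2 with $s=64k/\lambda$, a sufficiently small absolute $\delta$, and
$$
\mathcal Z=\{z:\ \|w_z\|_R=1,\ \|z\|_1\le\sqrt s\}.
$$
With probability at least $1-1/N$, we have $\|w_z\|_M^2\ge1/2$ on $\mathcal Z$. By homogeneity, every $z$ then satisfies
$$
\|w_z\|_R\le\sqrt2\,\|w_z\|_M+\tfrac18\sqrt{\lambda/k}\,\|z\|_1.\tag{9}
$$

Since $\sqrt{|R|}<12$, the vector $a$ is feasible in (5). Thus $h=\widehat a-a$ satisfies $\|w_h\|_M\le24\epsilon$. Let $S$ index $k$ largest entries of $a$, and write $\sigma=\sigma_k(a)_1$. We have
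$$
\begin{aligned}
\|\widehat a\|_1&\ge\|a\|_1-2\sigma+\|h\|_1-2\|h_S\|_1,\\
\|w_{\widehat a}\|_{R^{\rm c}}&\ge\|w_h\|_{R^{\rm c}}-\|w_a\|_{R^{\rm c}},\\
\|h_S\|_1&\le\sqrt k\,\|h\|_2\le\sqrt k\,\big(\|w_h\|_R+\|w_h\|_{R^{\rm c}}\big).
\end{aligned}
$$
Combine these with the optimality of $\widehat a$. The terms containing $\|w_h\|_{R^{\rm c}}$ cancel, leaving
$$
\|h\|_1\le2\sqrt k\,\|w_h\|_R+2\sigma+4\sqrt k\,\|w_a\|_{R^{\rm c}}.
$$
Substituting into (9) and using $\lambda\le1$ gives
$$
\tfrac34\|w_h\|_R\le24\sqrt2\,\epsilon+\sqrt\lambda\Big(\frac{\sigma}{4\sqrt k}+\frac12\|w_a\|_{R^{\rm c}}\Big),
$$
which implies the theorem. ∎

### B. From Localized Series to Lower Bounds

**Lemma 7.** Let $Q_1,\dots,Q_J$ be disjoint measurable subsets of $R$, and let $\epsilon>0$. Suppose that $w_1,\dots,w_J$ are $k$-sparse and
$$
|w_j|\le\epsilon\ \text{ on }R\setminus Q_j,\qquad\|w_j\|_R>A\epsilon+\sqrt\lambda\,\|w_j\|_{R^{\rm c}}.
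$$
Then $M_R(N,k,\lambda,A)\ge J/3$, even if only the signals $\pm w_j$ are allowed.

*Proof.* For the signals $\pm w_j$, let the noise cancel the signal outside $Q_j$. Run the scheme with all answers equal to zero, and let $\pi_j$ be the probability that this run visits $Q_j$. Then $\sum_j\pi_j\le M$.

Whenever this run avoids $Q_j$, the same random choices give the same output for $w_j$ and $-w_j$. By the triangle inequality, that output fails (1) for at least one sign. Adding the two success probabilities gives $4/3\le1+\pi_j$. Hence $M\ge J/3$. ∎

We now fix $W$ and describe what the constructions must provide.

**Definition 8.** A triple $(\nu,\kappa,\tau)$ is *attainable* if the following holds as $L\to\infty$ through the powers of some fixed even integer. For any closed intervals $J_L\subset W$ of length $L^{-o(1)}$, there are measurable sets $S_L\subset\{\beta\in J_L\}$ with this property. For every fixed $p$, there are at least $N^{\nu-o(1)}$ disjoint measurable sets $Q\subset S_L$, each with an $N^{\kappa+o(1)}$-sparse series $w_Q$ of band-limit $L$, such that
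$$
\|w_Q\|\le1,\qquad\|w_Q\|_{S_L}^2\ge N^{-\tau-o(1)},\qquad|w_Q|\le N^{-p}\ \text{ on }S_L\setminus Q.\tag{10}
$$
The estimates are uniform in $Q$. The sets $S_L$ do not depend on $p$.

**Lemma 9 (One Region for All Scales).** Given countably many attainable triples, there is a measurable $R_*\subset\{\beta\in W\}$ with the following property. If $R\cap\{\beta\in W\}=R_*$ and $(\nu,\kappa_0,\tau_0)$ is one of the triples, then
$$
M_R(N,N^\kappa,N^{-\tau},N^p)\ge N^{\nu-o(1)}
$$
for all fixed $\kappa>\kappa_0$, $\tau>\tau_0$, and $p>0$.

*Proof.* Index the triples by $i\ge1$, and index the successive band-limits of each triple by $j\ge1$. Choose disjoint open intervals $W_{ij}\subset W$ of length $c2^{-i}j^{-2}$. For fixed $i$, this length is comparable to $(\ln L)^{-2}$. Construct the corresponding set $S_L$ over the closed middle third of $W_{ij}$, omitting the finitely many $j$ for which $L$ is too small. Let $R_*$ be the union of all these sets.

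Write $W_{ij}=(b-3\rho,b+3\rho)$, put $\eta=e^{-\ln^2L}$, and define
$$
\psi(\beta)=\chi_{\rho,\eta}(\beta-b)+\chi_{\rho,\eta}(\beta+b).
$$
This is a polynomial in $\cos\beta$ of degree $O(\ln^4L)$, with values in $[0,2]$. It is at least $1/2$ on $S_L$ and at most $2\eta$ on $[0,\pi]\setminus W_{ij}$.

By (4), $\psi w_Q$ is $N^{\kappa_0+o(1)}$-sparse and has band-limit at most $2L$. Also $\|w_Q\|_\infty\le N$. Thus, for any prescribed $p'$, we can arrange that
$$
\|\psi w_Q\|\le2,\qquad\|\psi w_Q\|_R\ge N^{-\tau_0/2-o(1)},\qquad|\psi w_Q|\le N^{-p'}\ \text{ on }R\setminus Q.
$$

For a general large band-limit, use the largest $L$ in the $i$th sequence that is at most half of it. This changes $N$ by a bounded factor. Take $p'>p+\tau$ and apply Lemma 7. ∎

### C. Series Concentrated near One Latitude

**Lemma 10.** If $\kappa,\tau>0$ and $\kappa+\tau<u<1/2$, then $(u/3+\kappa+\tau,\ \kappa,\ \tau)$ is attainable.

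*Proof.* Let $L$ be a large power of two. Put $U=L^u$, $m_0=L/2$, and $x=\cos\beta$. Choose $UL^{-o(1)}$ numbers $x_0=\mu_0/m_0$, with $\mu_0\in\mathbb Z$, that are $1/U$-separated and whose slabs $\{|x-x_0|\le L^{-1/2}\}$ lie over $J_L$. These slabs are disjoint. We first work with one $x_0$.

*1) Gaussian profiles.* Suppose that $L/4\le m\le3L/4$ and that $\mu/m$ lies in a fixed compact subset of $(-1,1)$. The function $G_{\mu m}(x)=|d_m^{\mu m}(\beta)|$ is a multiple of
$$
(1-x)^{(m-\mu)/2}(1+x)^{(m+\mu)/2}.
$$
Its logarithm is maximal at $\mu/m$. The second derivative of the logarithm is at most $-m/4$ everywhere, and at least $-CL$ in a fixed neighborhood of $\mu/m$. Since $\int G_{\mu m}^2\,dx=1$, we get
$$
G_{\mu m}(x)\le CL^{1/4}e^{-cL(x-\mu/m)^2},\qquad
G_{\mu m}(x)\asymp L^{1/4}\ \text{ if }|x-\mu/m|\le L^{-1/2}.\tag{11}
$$

*2) Modulation preserves sparsity.* Define the symmetric convex set
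$$
\Sigma=\{(j_1,j_2)\in\mathbb R^2:\ |j_2|\le U^2,\ |j_1-x_0j_2|\le U\}.
$$
For an integer point of $\Sigma$, put $\mu=\mu_0+j_1$ and $m=m_0+j_2$. Then $|\mu/m-x_0|\le4U/L\le L^{-1/2}$. The ratio $h=G_{\mu_0m_0}/G_{\mu m}$ satisfies
$$
h(x_0)\asymp1,\qquad\frac{h'(x)}{h(x)}=\frac{j_2x-j_1}{1-x^2}.
$$
On the complex disc $|x-x_0|\le1/U$, the last expression is $O(U)$. Hence $h$ is analytic and $O(1)$ there.

Let $h_s$ be the Taylor polynomial of $h$ at $x_0$, of fixed degree $s$. For all $x\in[-1,1]$,
$$
|G_{\mu_0m_0}-h_sG_{\mu m}|\le CL^{1/4}(U|x-x_0|)^{s+1}e^{-cL(x-x_0)^2}\le C'L^{1/4-(1/2-u)(s+1)}.
$$
Inside the disc, this follows from the Taylor remainder and (11). Outside it, bound the two terms separately, using (11) and $|h_s|\le C(U|x-x_0|)^s$.

The function $h_sG_{\mu m}$ is a combination of $d_m^{\mu m},\dots,d_{m+s}^{\mu m}$. The number of integer points in $\Sigma$ is polynomial in $L$, and $s$ can be any constant. We obtain the following statement for every fixed $p$.

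> (M) If $f(\alpha,\gamma)$ is a trigonometric polynomial with $|f|\le1$ and $k'$ frequencies, all in $\Sigma$, then $fD_{m_0}^{\mu_0m_0}$ is uniformly within $L^{-p}$ of an $O(k')$-sparse series of band-limit $L$.

*3) Coordinates adapted to $\Sigma$.* The area of $\Sigma$ is $4U^3$. Minkowski's second theorem [16] gives linearly independent $v_1,v_2\in\mathbb Z^2$ whose norms, measured with unit ball $\Sigma$, are the successive minima $r_1\le r_2$ and satisfy $r_1r_2\le4/\operatorname{area}(\Sigma)=U^{-3}$.

Both coordinate vectors have norm at most $1/U$, and every nonzero integer vector has norm at least $U^{-2}$. With $P_2=1/r_2$ and $P_1=U^3/P_2$, we therefore have
$$
U\le P_i\le U^2,\qquad P_1P_2=U^3,\qquad P_iv_i\in\Sigma.
$$
Put $\theta_i=v_i\cdot(\alpha,\gamma)$ modulo $2\pi$. The map $(\alpha,\gamma)\mapsto(\theta_1,\theta_2)$ is a surjective homomorphism of the torus, so it preserves measure.

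*4) The cells.* Let $a=\kappa/u$ and $b=(\kappa+\tau)/u$, so that $0<a<b<1$, and set $T_i=P_i^b$. Within the slab of $x_0$, define $S_L$ by the conditions $\theta_i\in E_{T_i}$ for $i=1,2$. A set $Q$ is specified by a slab and a pair of cells $I_1,I_2$. The number of these sets is at least
$$
U^{1+3b}L^{-o(1)}=N^{u/3+\kappa+\tau-o(1)}.
$$

Let $F_i$ be the product of $f_{I_i}$ with the cutoff (6) centered at an endpoint of $I_i$, with $\rho=P_i^{-a}$ and $\eta=e^{-\ln^2L}$. Then:

- $F_i$ has at most $P_i^aL^{o(1)}$ terms and degree at most $P_i/2$;
- $0\le F_i\le1$ and $\int_0^{2\pi}F_i^2=O(P_i^{-a})$;
- on $E_{T_i}$, the difference $F_i-\mathbf 1_{I_i}$ is smaller than every fixed power of $1/L$.

By convexity, the frequencies of $F_1(\theta_1)F_2(\theta_2)$ lie in $\Sigma$. Apply (M) to this product. The resulting series $w$ has sparsity at most $U^{3a}L^{o(1)}=N^{\kappa+o(1)}$. For large $p$ it satisfies
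$$
\|w\|^2\le CU^{-3a},\qquad\|w\|_Q^2\ge cU^{-3b}.
$$
It is $O(L^{-p})$ on the rest of $S_L$ in the same slab. The same bound holds on the other slabs by (11), because $L/U^2$ is a positive power of $L$.

Finally, $U^{3a-3b}\asymp N^{-\tau}$. Normalizing $w$ costs only a fixed power of $L$ in the error, and $p$ is arbitrary. This proves (10). ∎

### D. Series Localized in All Three Angles

**Lemma 11.** For every integer $q\ge3$ and $\ell\in\{1,2,3\}$, the triple
$$
\Big(\frac{\ell q-2}{3(q+1)},\ 0,\ \frac{\ell q}{3(q+1)}\Big)
$$
is attainable. For $\ell=2$, the sets and series can be chosen independent of $\alpha$. For $\ell=1$, they can be chosen independent of $\alpha$ and $\gamma$.

*Proof.* Let $T$ be a large power of two and put $L=T^{q+1}$.

We first construct nested cells in $\beta$. The single cell of level $2$ is an interval $[b,b+2\pi T^{-2}]\subset J_L$. For $2\le t<q$, a level-$t$ cell $I=[b_I,b_I+2\pi T^{-t}]$ has as children the intervals $b_I+T^{-t}I_0$, where $I_0$ runs over the cells of $E_T$. Let $F$ be the union of the level-$q$ cells. There are at least $T^{q-2-o(1)}$ of them.

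Fix an integer $p\ge1$ and consider any $|\mu|,|m|\le T^q$. Write $d_n=d_n^{\mu m}$. Call a function *simple* if, on $F$, it is within $L^{-p+o(1)}$ of a combination of $L^{o(1)}$ functions $d_n$, $n\le L$, with coefficients of modulus at most $L^{o(1)}$.

A combination of $L^{o(1)}$ simple functions with such coefficients is again simple. We nest this operation only a bounded number of times. All estimates below are uniform in $\mu,m,n$ and the cells. Our aim is to prove that
$$
\mathbf 1_I(\beta)\,e^{\mathrm iL\beta/2}\ \text{ is simple for every level-}q\text{ cell }I.\tag{12}
$$
The function in (12) does not depend on $\mu,m$, which will allow us to combine different orders. In Steps 1 and 2, assume $L/4\le n\le3L/4$.

*1) A lower bound on the amplitude.* With $\Gamma$ from (3), consider the Sonin-type function
$$
\mathcal G=\sin^2\beta\,(d_n')^2+\Gamma d_n^2.
$$
It vanishes at $0$ and $\pi$, because $d_n(0)=0$ unless $\mu=m$, and $d_n(\pi)=0$ unless $\mu=-m$. By (3),
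$$
\mathcal G'=2n(n+1)(\cos\beta-\cos\beta_*)\,d_n^2\sin\beta,\qquad\cos\beta_*=\frac{\mu m}{n(n+1)}=o(1).
$$
Consequently,
$$
\mathcal G(\beta_*)=n(n+1)\int_0^\pi|\cos\beta-\cos\beta_*|\,d_n^2\sin\beta\,d\beta.\tag{13}
$$

Fix a compact interval $\mathcal K\subset(0,\pi)$ containing $W$ and $[\pi/4,3\pi/4]$. On $\mathcal K$ we have $\Gamma\asymp L^2$, so $\mathcal G\asymp(d_n')^2+L^2d_n^2$ and $|\mathcal G'|\le C\mathcal G$. Thus $\mathcal G\asymp\mathcal G(\beta_*)$ on $\mathcal K$.

The integral of $d_n^2\sin\beta$ over $\mathcal K$ is therefore $O(\mathcal G(\beta_*)/L^2)$. By (13), so is the integral over the complement. The two integrals sum to one, which gives
$$
d_n'(b)^2+L^2d_n(b)^2\ge cL^2.\tag{14}
$$

*2) Traveling waves.* The function $u_n=\sqrt{\sin\beta}\,d_n$ solves $u_n''+\Omega_nu_n=0$, where
$$
\Omega_n(z)=(n+\tfrac12)^2-\frac{\mu^2+m^2-2\mu m\cos z-\frac14}{\sin^2z}.
$$
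On a sufficiently small complex disc about $b$, of radius depending only on $W$, the fraction is $O(L^2/T^2)$.

Put $\mathcal R(y)=y'-y^2-\Omega_n$, and start from $y=\mathrm i\sqrt{\Omega_n}$, for which $\mathcal R(y)=O(L)$. Replacing $y$ by $y+\delta$, where $\delta=\mathcal R(y)/(2y)$, changes the residual to $\delta'-\delta^2$. By Cauchy's estimate, each replacement improves the residual bound by a factor $L$ on a slightly smaller disc. After finitely many steps we obtain an analytic $y_n$ on a disc $\Delta$ about $b$, of fixed radius, with
$$
y_n=\mathrm i\sqrt{\Omega_n}+O(1),\qquad\mathcal R(y_n)=O(L^{-p}).
$$

Define $e_n(z)=\exp\int_b^zy_n$. On the real diameter of $\Delta$ we have $|e_n|\asymp1$. Also, $\partial_n\sqrt{\Omega_n}=1+O(T^{-2})$. Hence, for $n,n+j\in[L/4,3L/4]$ and $z\in\Delta$,
$$
\frac{e_{n+j}(z)}{e_n(z)}=\frac{e_{n+j}(b_I)}{e_n(b_I)}
\exp\Big(\mathrm ij(z-b_I)+O\big((1+|j|T^{-2})|z-b_I|\big)\Big).\tag{15}
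$$

We claim that $e_n$ is simple. The function
$$
v=u_n'+y_nu_n=\sqrt{\sin\beta}\,\big(d_n'+(y_n+\tfrac12\cot\beta)d_n\big)
$$
satisfies $v'=y_nv+\mathcal R(y_n)u_n$. Since $d_n$ is real, (14) gives $|v(b)|\ge cL$. Integrating the equation for $v$ and using $|u_n|=O(\sqrt L)$, we find on the real diameter that
$$
e_n=\frac{v}{v(b)}+O(L^{-p})=a_1d_n+a_2L^{-1}\sin\beta\,d_n'+O(L^{-p}),
$$
where $a_1,a_2$ are analytic and $O(1)$ on $\Delta$.

Near $b$, the variable $\cos\beta-\cos b$ is an analytic coordinate, and it is $O(T^{-2})$ on $F$. We may therefore replace $a_1,a_2$ on $F$ by Taylor polynomials in this variable, with bounded degree, bounded coefficients, and error $O(L^{-p-1})$. The claim follows from (4).

*3) Slowly varying factors.* Let $I$ be a level-$t$ cell, $2\le t\le q$, and put $s=p(q+1)$. We prove the following rule.

> (A) Suppose that $\mathbf 1_Ie_{n+lT^{t-1}}$ is simple for $l=0,\dots,s$. If $h$ is analytic and $O(1)$ on $\Delta_I=\{|z-b_I|\le T^{1-t}\}$, then $\mathbf 1_Ihe_n$ is simple.

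Use the variable $\zeta=T^{t-1}(z-b_I)$. Let $\phi_l$ be $e_{n+lT^{t-1}}/e_n$, normalized to equal one at $\zeta=0$. The normalizing constant has modulus comparable to one. By (15),
$$
\phi_l=e^{\mathrm il\zeta}+O(1/T)\qquad(|\zeta|\le1).
$$
The matrix of $\zeta$-derivatives of orders $0,\dots,s$ of these functions at zero thus tends to the invertible Vandermonde matrix $\big((\mathrm il)^j\big)_{0\le j,l\le s}$.

We can therefore choose $c_l=O(1)$ so that $h-\sum_lc_l\phi_l$ vanishes to order $s+1$ at zero. By the Schwarz lemma, this difference is $O(|\zeta|^{s+1})$. On $I$ we have $|\zeta|\le2\pi/T$, so it is $O(L^{-p})$. Multiplying by $\mathbf 1_Ie_n$ proves (A).

*4) Induction over the levels.* We show that $\mathbf 1_Ie_n$ is simple whenever $I$ has level $t$ and $|n-L/2|\le L/(2t)$. Step 2 proves this for $t=2$.

Assume it holds at a level $t<q$. Let $I'=b_I+T^{-t}I_0$ be a child of $I$, and let $|n-L/2|\le L/(2t+2)$. By Proposition 3, on $F$,
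$$
\mathbf 1_{I'}=\mathbf 1_I\,f_{I_0}\big(T^t(\beta-b_I)\big)+O(L^{-p}).
$$
The polynomial on the right is a combination of $L^{o(1)}$ exponentials $e^{\mathrm ij(\beta-b_I)}$, with integers $|j|\le T^{t+1}$ and coefficients of modulus at most one. For each such $j$, write
$$
e^{\mathrm ij(z-b_I)}e_n=h\,e_{n+j}.
$$
Since $(1+|j|T^{-2})T^{1-t}\le2$, equation (15) shows that $h=O(1)$ on $\Delta_I$.

The indices $n+j+lT^{t-1}$, $0\le l\le s$, differ from $n$ by $O(T^q)=o(L)$. They therefore lie in the range of the induction hypothesis. Rule (A) shows that each $\mathbf 1_Ihe_{n+j}$ is simple, and hence so is $\mathbf 1_{I'}e_n$.

Now let $I$ have level $q$ and take $n=L/2$. On $\Delta$ we have $y_n=\mathrm in+O(T^{q-1})$. Thus $h=e^{\mathrm inz}/e_n$ is $O(1)$ on $\Delta_I$. One more application of (A) proves (12).

*5) Assembly.* For $\ell=3$, let $S_L=E_{T^q}\times F\times E_{T^q}$. This set does not depend on $p$. It consists of at least $T^{3q-2-o(1)}$ disjoint boxes $Q=I_1\times I\times I_2$, each of measure comparable to $T^{-3q}$. For one box, expand
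$$
f_{I_1}(\alpha)f_{I_2}(\gamma)=\sum_{\mu,m}c_{\mu m}e^{-\mathrm i\mu\alpha-\mathrm im\gamma}.
$$
There are $L^{o(1)}$ terms, with $|c_{\mu m}|\le1$ and $|\mu|,|m|\le T^q$.

Multiply the $(\mu,m)$ term by the combination of functions $d_n^{\mu m}$ supplied by (12). The sum is an $L^{o(1)}$-sparse Wigner series $w$ with
$$
\|w\|\le L^{o(1)},\qquad|w-\mathbf 1_Qe^{\mathrm iL\beta/2}|\le L^{-p+o(1)}\ \text{ on }S_L.
$$
Since $N\asymp T^{3(q+1)}$ and $p$ is arbitrary, normalization gives (10) with the stated triple.

For $\ell=2$, leave $\alpha$ unrestricted and replace $f_{I_1}$ by $1$. For $\ell=1$, do the same with $\gamma$ and $f_{I_2}$. There are then at least $T^{\ell q-2-o(1)}$ boxes, each of measure comparable to $T^{-\ell q}$. The rest of the argument is unchanged. ∎

### E. Proofs of Theorems 5 and 6

Apply Lemma 9 to the triples of Lemma 10 with rational parameters, together with those of Lemma 11 with $\ell=3$. This defines $R_*$.

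For Theorem 5(i), choose positive rationals $\kappa_0<\kappa$ and $\tau_0<\tau$, and a rational $u$ with $\kappa_0+\tau_0<u<1/2$. Lemma 9 gives the lower bound $N^{u/3+\kappa_0+\tau_0-o(1)}$. The three rationals can be taken arbitrarily close to $\kappa$, $\tau$, and $1/2$. Theorem 4 gives the matching upper bound.

For Theorem 5(ii) with $\tau=1$, use Lemma 11. Its third exponent $q/(q+1)$ is less than one, and its first exponent tends to one as $q\to\infty$.

For $\tau<1$, restrict to the largest band-limit whose dimension $N'$ is at most $N^\tau$. Then $N'\asymp N^\tau$ and $N^{-\tau}\le1/N'$. Also $N^\kappa\ge(N')^\kappa$, and $N^p$ is bounded by a fixed power of $N'$. Monotonicity and the case $\tau=1$ give the bound $N^{\tau-o(1)}$.

For Theorem 6, apply Lemma 9 using only the triples of Lemma 11 with one fixed $\ell\in\{1,2\}$, and let $R_\ell$ be the resulting set. It has the required symmetry, and multiplication by $\psi(\beta)$ preserves the symmetry of the signals. The third exponents are less than $\ell/3$, and the first exponents tend to $\ell/3$. Since $N^{\ell/3}\asymp L^\ell$, at least $L^{\ell-o(1)}$ measurements are needed when $\lambda\le L^{-\ell}$. ∎

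## References

[1] M. A. Valdez, A. J. Yuffa, and M. B. Wakin, "Compressive sensing with Wigner $D$-functions on subsets of the sphere," arXiv:2206.03572, 2022.

[2] J. E. Hansen, Ed., *Spherical Near-Field Antenna Measurements*. Peter Peregrinus, 1988.

[3] A. Bangun, A. Behboodi, and R. Mathar, "Sensing matrix design and sparse recovery on the sphere and the rotation group," *IEEE Trans. Signal Process.*, 2020, arXiv:1904.11596.

[4] N. Burq, S. Dyatlov, R. Ward, and M. Zworski, "Weighted eigenfunction estimates with applications to compressed sensing," *SIAM J. Math. Anal.*, 2012, arXiv:1111.2383.

[5] X. Chen and E. Price, "Active regression via linear-sample sparsification," in *Proc. COLT*, 2019.

[6] T. Erdélyi, C. Musco, and C. Musco, "Fourier sparse leverage scores and approximate kernel learning," in *Proc. NeurIPS*, 2020, arXiv:2006.07340.

[7] D. Cai, X. Chen, X. Shao, and Y. Wang, "Improved algorithms for learning Fourier-sparse signals," arXiv:2608.06385, 2026.

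[8] M. Moeller, S. Neumayer, K. Pozharska, T. Sommerfeld, and T. Ullrich, "High-dimensional sparse recovery from function samples: Decoders, guarantees and instance optimality," arXiv:2503.16209, 2025.

[9] S. Brugiapaglia, S. Dirksen, H. C. Jung, and H. Rauhut, "Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs," *Appl. Comput. Harmon. Anal.*, 2021, arXiv:2005.06994.

[10] F. A. Behrend, "On sets of integers which contain no three terms in arithmetical progression," *Proc. Natl. Acad. Sci. USA*, 1946.

[11] Z. Dvir, P. Gopalan, and S. Yekhanin, "Matching vector codes," *SIAM J. Comput.*, 2011.

[12] A. Bhowmick, Z. Dvir, and S. Lovett, "New bounds for matching vector families," *SIAM J. Comput.*, 2014, arXiv:1204.1367.

[13] F. W. J. Olver, *Asymptotics and Special Functions*. Academic Press, 1974.

[14] D. A. Varshalovich, A. N. Moskalev, and V. K. Khersonskii, *Quantum Theory of Angular Momentum*. World Scientific, 1988.

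[15] A. Cohen and G. Migliorati, "Optimal weighted least-squares methods," *SMAI J. Comput. Math.*, 2017.

[16] J. W. S. Cassels, *An Introduction to the Geometry of Numbers*. Springer, 1959.
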